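# Optimal Rates for Spectrum-Preserving Token Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Token merging accelerates a Transformer by replacing $N$ tokens with $n$ groups. Existing theory says that the spectrum of the token graph is preserved in a limit where the tokens collapse onto well-separated classes. We determine the optimal finite-size rate. For tokens in $\mathbb R^h$ forming $q$ classes of relative spread $\eta$, with $2\le q\le n$, the best achievable spectral distance is in the worst case
$$\frac{N-n}{N}\,\min\Big\{n^{-2/(h-1)},\ \eta\,(q/n)^{2/(h-1)}\Big\},$$
up to absolute constants, uniformly in all five parameters. A deterministic, parameter-free rule with the $O(N^2h)$ cost of bipartite matching attains this rate under the usual margin condition. It needs no margin when $n-q\ge (N-n)/2$, and it attains the first term on every input. The analysis starts from an exact formula for the spectral distance. The formula also shows that the assumptions of the PiToMe consistency theorem do not suffice for PiToMe itself.

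## 1 Introduction

The cost of self-attention is quadratic in the number of tokens, and many tokens are redundant. ToMe [1] exploits this through Bipartite Soft Matching (BSM): it splits the tokens into two sets and merges tokens of the first into their nearest neighbours in the second. PiToMe, due to Tran et al. [2], chooses the two sets by an energy score.

The main theorem of [2] measures the effect of merging by the spectral distance SD between the token graph and its coarsening. It assumes a true partition in which (A1) within-class cosines tend to $1$ in expectation, (A2) a margin separates within-class from between-class cosines, and (A3) the classes are indexed by size. It states that SD tends to $0$ for PiToMe, while a positive constant is likely to remain for ToMe. For $k$ merges with $1-\cos\le\varepsilon$, the bound in its proof is $3Nk\varepsilon$. This leaves open the true size of the error, the need for the assumptions, and what the best merging rule can achieve.

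We answer these questions for the same graph and the same distance. Our contributions are:

- **An exact formula.** SD equals the normalized within-block edge weight and never exceeds $1$ (Lemma 1). For balanced, separated classes, this improves $3Nk\varepsilon$ to $O(k\varepsilon/N)$.
- **The optimal rate.** We prove matching upper and lower bounds for every budget and dimension. The upper bound is attained by a new deterministic rule, LinkMerge, which also has guarantees when (A1)–(A3) are all dropped (Theorem 1). In two regimes we find the exact extremal value (Theorem 2).
- **A separation from BSM.** Under (A1)–(A3), the spectral distance of both PiToMe and ToMe can tend to $2k/N$, while that of LinkMerge tends to $0$. Consistency under those assumptions therefore requires a change of algorithm.

## 2 Related Work

**Spectral guarantees for token merging.** After [2], StructSAM [3] gave a consistency statement for windowed merging. It assumes within-region concentration, a margin, and a gradient-separation condition. Both analyses add up matrix perturbation bounds over single merges. We know of no earlier optimal rate, or lower bound valid for all merging rules.

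**Graph coarsening.** The spectral distance is due to Jin, Loukas and JaJa [4]. For general graphs they bound it by $N\sum_s\epsilon_s$, where $\epsilon_s$ is the $\ell_1$ difference between the normalized rows merged at step $s$. The closest antecedent of Lemma 1 is the work of Chen et al. [5]. They use interlacing and a trace to identify a spectral loss for positive semidefinite similarity matrices with weighted kernel $k$-means; see also [6]. The token graph is indefinite, but we show that the same argument applies after its top eigenvector is removed.

**Clustering and quantization.** For $k$-means, randomized constant-factor approximations are known in few parallel rounds [7], and recently in a constant number [8]. They approximate the optimum but do not say how large it is. At equal budgets their factor is better than our bound (5), whose advantages are determinism and a small explicit constant when the budget has slack.

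We use several classical ideas. Covering and packing arguments, and random rotation of a codebook, are standard in quantization; see [9] for background. The map (2) is a conformal centring in the spirit of Hersch [10]. Links to the nearest higher-ranked point appear in quick shift [11] and density peaks [12]. Cutting by depth modulo an integer is Baker's shifting technique [13], and Appendix C uses Ward's merging cost [14].

## 3 Methodology

### 3.1 Token Merging Formulation

Let $x_1,\dots,x_N\in\mathbb R^h$ be the key vectors scaled to unit length, not all equal, with $h\ge2$. Put $\nu=h-1$. As in [2], the token graph has weights
$$W_{ij}=1-\langle x_i,x_j\rangle .$$
Its degrees $d_i=\sum_jW_{ij}$ are positive. For sets of tokens write $W(B,B')=\sum_{i\in B,j\in B'}W_{ij}$ and $\operatorname{vol}(B)=\sum_{i\in B}d_i$. Let $\operatorname{vol}=\sum_id_i$ and $w_i=d_i/\operatorname{vol}$. A merging rule outputs a partition into $n<N$ blocks, and so performs $k=N-n$ merges.

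Let $\bar x$ be the mean token, $t_i=\langle x_i,\bar x\rangle$ and $\gamma=(1-\|\bar x\|^2)^{1/2}$. Then $d_i=N(1-t_i)$ and $\operatorname{vol}=N^2\gamma^2$, so
$$d_{\min}\ge N(1-\|\bar x\|)\ge \frac{\operatorname{vol}}{2N}.\tag{1}$$
We also use the *centred tokens*
$$z_i=\frac{\gamma x_i+\big(\frac{t_i}{1+\gamma}-1\big)\bar x}{1-t_i}.\tag{2}$$
Expanding shows that the numerators of $z_i$ and $z_j$ have inner product $(1-t_i)(1-t_j)-\gamma^2W_{ij}$. Hence
$$\|z_i\|=1,\qquad \|z_i-z_j\|^2=\frac{2\operatorname{vol}\cdot W_{ij}}{d_id_j}.\tag{3}$$

### 3.2 Link-based Merging

LinkMerge applies one linking step to three cost matrices and keeps the best result. Ties are broken by index.

**Ordering and linking.** Relabel the tokens so that $d_1\ge\dots\ge d_N$. Tokens of low mean similarity then come first. Given costs $c_{ij}$, link each $i\ge2$ to a parent $j<i$ that minimizes $c_{ij}$. The links form a tree rooted at token $1$, and contracting any $k$ of them leaves exactly $n$ blocks.

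**Cosine candidate $\mathcal P_1$.** Use $c_{ij}=W_{ij}$ and contract the $k$ cheapest links.

**Weighted candidate $\mathcal P_2$.** Use $c_{ij}=w_i\|z_i-z_j\|^2=2W_{ij}/d_j$. Let $s_i$ be the cost of the link of $i$, with sorted values $s_{(1)}\le\dots\le s_{(N-1)}$. For integers $\ell\ge1$ put
$$K_\ell=k+\lfloor (k-1)/\ell\rfloor .$$
Among $\ell\le k$ with $K_\ell\le N-1$, choose one minimizing $\ell^2s_{(K_\ell)}$. The value $\ell=k$ is always admissible. Divide the $K_\ell$ cheapest links into $\ell+1$ groups by the depth of the child modulo $\ell+1$. Discard a smallest group, which may be empty, and contract the $k$ cheapest remaining links.

**Grid candidate $\mathcal P_3$.** Let $c_{ij}$ be the side of the smallest half-open dyadic cube containing $z_i+\mathbf 1$ and $z_j+\mathbf 1$, with $c_{ij}=0$ if $z_i=z_j$. Contract the $k$ cheapest links. The analysis needs this candidate only for $k>N/2$, which is beyond the range of one BSM step.

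**Selection.** The output $\widehat{\mathcal P}$ is the candidate with the least spectral distance, computed by (4) below.

### 3.3 Graph Coarsening with Optimal Spectral Preservation

**Definition 1 (Spectral distance [4, 2]).** The lifted graph of a partition $\mathcal P$ has weight $W(B,B')/(|B||B'|)$ between $i\in B$ and $j\in B'$, for all $B,B'\in\mathcal P$. The distance $\mathrm{SD}(\mathcal P)$ is the $\ell_1$ distance between the sorted normalized Laplacian eigenvalues of the original and lifted graphs. Its minimum over partitions with $n$ blocks is denoted $\mathrm{OPT}_n$.

**Definition 2 (Spread and margin).** Let $\mathcal P_0$ be a reference partition, whose blocks we call classes. If $\varepsilon$ is the largest weight $W_{ij}$ within a class, the *spread* of $\mathcal P_0$ is $N\varepsilon/d_{\min}$. The partition satisfies *(A2)* if, for some $m$, cosines are at least $m$ within classes and less than $m$ between classes.

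We read (A1)–(A3) as conditions on one partition with $q\le n$ classes. Condition (A3) can always be met by relabelling.

**Lemma 1 (Exact spectral distance).** *For every partition $\mathcal P$,*
$$\mathrm{SD}(\mathcal P)=\sum_{B\in\mathcal P}\frac{W(B,B)}{\operatorname{vol}(B)}=\sum_{B\in\mathcal P}\min_{y\in\mathbb R^h}\sum_{i\in B}w_i\|z_i-y\|^2 .\tag{4}$$
*In particular, splitting a block never increases SD, and $\mathrm{SD}\le1$, with equality for a single block.*

Define the rate
$$\Phi=\frac kN\min\big\{n^{-2/\nu},\ \eta\,(q/n)^{2/\nu}\big\}.$$

**Theorem 1 (Optimal spectral consistency).** *There are absolute constants $c_0,C_0>0$ such that the following hold for all $h\ge2$, $1\le q\le n<N$ and $0<\eta\le\infty$. In parts 1–3, $\mathcal P_0$ denotes a partition with $q$ classes and spread at most $\eta$. It is not given to the algorithm.*

1. ***Arbitrary tokens.*** *Every input satisfies $\mathrm{SD}(\widehat{\mathcal P})\le C_0\frac kN n^{-2/\nu}$. Moreover, for every $\mathcal P_0$, with $g=n-q+1$,*
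$$\mathrm{SD}(\widehat{\mathcal P})\le \frac{8k}{g}\Big\lceil\frac{2k}{g}\Big\rceil^2\,\mathrm{SD}(\mathcal P_0).\tag{5}$$

2. ***Clustered tokens.*** *If $\mathcal P_0$ satisfies (A2), then $\mathrm{SD}(\widehat{\mathcal P})\le\eta k/N$. If instead $n-q\ge k/2$, then $\mathrm{SD}(\widehat{\mathcal P})\le8\eta k/N$. In either case,*
$$\mathrm{SD}(\widehat{\mathcal P})\le C_0\Phi .$$

3. ***Optimality.*** *Every input admitting such a $\mathcal P_0$ has $\mathrm{OPT}_n\le C_0\Phi$. If $q\ge2$, some input admits such a $\mathcal P_0$ satisfying (A2) and (A3), and has $\mathrm{OPT}_n\ge c_0\Phi$.*

4. ***PiToMe and ToMe.*** *Let $N\ge6$ be even and $k\le N/2$, and fix PiToMe's parameters $m\in(0,1)$ and $\alpha\ge0$. There is a sequence of two-class inputs in $\mathbb R^4$, satisfying (A1)–(A3) with margin $m$, on which the spectral distance of both PiToMe and ToMe tends to $2k/N$.*

Part 2 gives LinkMerge the conclusion sought in [2]. Indeed, for fixed $N$, $q\ge2$ and margin $m<1$, we have $d_{\min}\ge1-m$, so (A1) sends the expected spread to $0$. The bound $k\varepsilon/d_{\min}$ is smaller than $3Nk\varepsilon$ by a factor $3Nd_{\min}$. This factor has order $N^2$ when no class holds more than a fixed fraction, less than one, of the tokens.

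Part 1 removes the assumptions. In fixed dimension, SD tends to $0$ uniformly over all inputs as $n\to\infty$. In any dimension, (5) needs the classes to be tight only on average, in the sense of (4).

**Theorem 2 (Exact extremal values).**

1. *Every partition $\mathcal P_0$ with $q\le n$ classes satisfies*
$$\mathrm{OPT}_n\le\frac{N-n}{N-q}\,\mathrm{SD}(\mathcal P_0).$$
*In particular $\mathrm{OPT}_n\le (N-n)/(N-1)$. If $q$ divides $N$ and $h\ge N+q$, there are inputs satisfying (A2) for which the displayed bound is an equality and also $\mathrm{OPT}_n=\eta k/N$, where $\eta$ is the spread.*

2. *For fixed $n$ and $h$, the supremum of $\mathrm{OPT}_n$ over all $N$ and all inputs is*
$$V_{n,h}=\min_{y_1,\dots,y_n\in\mathbb R^h}\mathbb E\min_a\|U-y_a\|^2,$$
*where $U$ is uniform on the unit sphere of $\mathbb R^h$.*

Thus no rule can improve the constant $1$ in the bound $\eta k/N$. Also, for $g\ge2k$ the factor in (5) is at most $12k/(N-q)$, which is within a factor $12$ of the best possible.

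Part 4 of Theorem 1 is proved in Section 4. Lemma 1 and parts 1–3 are proved in Appendix B, and Theorem 2 in Appendix C.

## 4 Comparison with PiToMe and ToMe

PiToMe gives token $i$ the energy $E_i=\frac1N\sum_jf_m(\langle x_i,x_j\rangle)$, where $f_m(t)=t$ for $t\ge m$ and $f_m(t)=\alpha(e^{t-m}-1)$ otherwise. Including or omitting $j=i$ does not affect the ranking. Among the $2k$ tokens of highest energy, each token of odd rank is merged into the most similar token of even rank. ToMe splits the tokens by parity of position, matches each token on one side to the most similar token on the other, and merges the $k$ best matches.

### 4.1 When a Rule Is Consistent

Let $\mathcal P$ have $n$ blocks and refine $\mathcal P_0$. Then (4) gives
$$\mathrm{SD}(\mathcal P)\le\sum_{B\in\mathcal P}\frac{|B|(|B|-1)\varepsilon}{|B|\,d_{\min}}=\frac{k\varepsilon}{d_{\min}}\le\frac{\eta k}{N}.\tag{6}$$

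Conversely, suppose (A2) holds and a block $B$ meets two classes. It contains at least $|B|-1$ unordered between-class pairs, so $W(B,B)\ge|B|(1-m)$. Since $\operatorname{vol}(B)\le2N|B|$, we get $\mathrm{SD}(\mathcal P)\ge(1-m)/(2N)$.

So for fixed $N$ and $m<1$, as the spread tends to $0$, a rule is consistent exactly when it eventually stops mixing classes.

This gives a corrected sufficient condition for PiToMe. Suppose (A2) holds, and every class has at least two tokens and occupies consecutive energy ranks. Then each token of odd rank below $2k$ has a classmate of even rank at most $2k$. PiToMe therefore respects the classes and satisfies (6).

### 4.2 Proof of Theorem 1, Part 4

Put $r=N/2\ge3$. Choose distinct unit vectors $\omega_1,\dots,\omega_r$ in $\operatorname{span}(e_3,e_4)$ for which the numbers $\beta_a=\sum_b\langle\omega_a,\omega_b\rangle$ are distinct. Generic angles work, because
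$$\beta_a-\beta_{a'}=\sum_{b\ne a,a'}\langle\omega_a-\omega_{a'},\omega_b\rangle$$
is a nonzero analytic function of the angles. The two classes consist of the tokens
$$u_a=\sqrt{1-\tau}\,e_1+\sqrt\tau\,\omega_a,\qquad v_a=\sqrt{1-\tau'}\,e_2+\sqrt{\tau'}\,\omega_a .$$
Conditions (A1)–(A3) hold as $\tau,\tau'\to0$.

When $\tau'=\tau$,
$$NE(u_a)=NE(v_a)=\kappa(\tau)+\tau(1+\alpha e^{-m})\beta_a+O(\tau^2),$$
with $\kappa(\tau)$ independent of $a$. For small $\tau>0$, these $r$ values are distinct. When $\tau'>\tau$, the between-class terms of $E(u_a)$ and $E(v_a)$ still agree, and so
$$N\big(E(u_a)-E(v_a)\big)=(\tau'-\tau)(r-\beta_a)>0 .$$
Take $\tau'$ sufficiently close to $\tau$. The energy order is then strict and has the form $u_{a_1},v_{a_1},u_{a_2},v_{a_2},\dots$.

The similarity $\langle u_a,v_b\rangle=\sqrt{\tau\tau'}\langle\omega_a,\omega_b\rangle$ is uniquely maximized at $b=a$. Hence PiToMe merges $k$ pairs $\{u_a,v_a\}$. So does ToMe, when the tokens are listed in this order. The weight of each pair tends to $1$ and all degrees tend to $N/2$. By (4), SD tends to $2k/N$. ∎

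At $k=N/2$ the limit is $1$, the largest possible spectral distance.

Requiring exactly $n$ classes does not restore consistency. Let $k=1$ and $\alpha>0$. Take two tokens at a vanishing angle, together with $N-2$ singleton classes that are orthogonal to both and have mutual cosine $m/2$. In the limit, $N$ times the energy of a singleton exceeds $N$ times that of a paired token by
$$(N-3)\big(f_m(m/2)-f_m(0)\big)+f_m(0)-1 .$$
This is positive for large $N$. PiToMe then merges two singletons, and Section 4.1 bounds SD away from $0$.

## 5 Conclusion

The spectral cost of token merging is a quantization error on the sphere. This identity yields the optimal worst-case rate in terms of the token count, budget, dimension, number of classes and spread. A deterministic rule attains it with the same order of work as BSM.

**Limitations and Future Work.** The results concern one merging step on a fixed token graph. We have run no experiments and make no claim about task accuracy or measured speed. The constants $c_0$ and $C_0$ are far apart and have not been optimized. If there is no margin and $n-q$ is much smaller than $k$, the optimal rate is still $\Phi$, but we do not prove that LinkMerge attains it in general.

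## Appendix A. Complexity Analysis

We count arithmetic, square roots, comparisons, and finding the leading binary digit at which two coordinates differ as unit operations. The three cost matrices take $O(N^2h)$ work. Their row minima and the three evaluations of (4) take $O(N^2)$.

What remains is a fixed number of sorts and the computation of depths and block roots. The latter takes $O(\log N)$ pointer-doubling steps on vectors of length $N$. So LinkMerge uses $O(N^2h)$ work, makes a fixed number of passes over $N\times N$ arrays, and computes no eigenvalues.

## Appendix B. Proof of Theorem 1

### B.1 Outline of the Proof

Proposition 1 controls the three candidates. Proposition 2 derives the dimension-free bounds. Proposition 3 turns a cover of the centred tokens into a bound on SD, and Lemma 2 supplies the covers. Proposition 4 is the lower bound.

**Proposition 1.**

*(a) Suppose a partition $\mathcal Q$ has at most $n$ blocks and, for some $\tau$, $c_{ij}\le\tau$ holds exactly when $i$ and $j$ share a block. Then contracting the $k$ cheapest links gives a refinement of $\mathcal Q$.*

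*(b) The candidate $\mathcal P_2$ is well defined, and $\mathrm{SD}(\mathcal P_2)\le k\ell^2s_{(K_\ell)}$ for every $\ell\ge1$ with $K_\ell\le N-1$.*

**Proposition 2.** *Inequality (5) holds, as do the bounds $\eta k/N$ and $8\eta k/N$ in part 2 of Theorem 1. Also, $\mathrm{SD}(\widehat{\mathcal P})\le64k/N$ on every input.*

**Proposition 3.** *If the $z_i$ can be split into at most $n/81^\nu$ parts of diameter at most $\Delta$, where $\Delta>0$, then $\mathrm{SD}(\widehat{\mathcal P})\le20\Delta^2k/N$.*

**Proposition 4.** *The lower bound in part 3 of Theorem 1 holds with $c_0=4\cdot10^{-6}$.*

**Lemma 2 (Covering and packing).**

*(a) For real $M\ge1$, a subset of $S^\nu$ of Euclidean diameter at most $\Delta$ splits into at most $M$ parts of Euclidean diameter at most $8\Delta M^{-1/\nu}$.*

*(b) For integer $M\ge1$, a cap of geodesic radius $0<b\le\pi/2$ contains $M$ points at mutual geodesic distance at least $\frac2\pi bM^{-1/\nu}$.*

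*Proof of parts 1–3.* Put $C_0=20\cdot256\cdot81^2$.

If $n\ge81^\nu$, apply Lemma 2(a) to all the $z_i$, with diameter $2$ and $M=n/81^\nu$. Proposition 3 gives $\mathrm{SD}(\widehat{\mathcal P})\le C_0\frac kNn^{-2/\nu}$. If $n<81^\nu$, then $n^{-2/\nu}>81^{-2}$, and the same bound follows from the estimate $64k/N$. With (5), this proves part 1.

By (1) and (3), the centred tokens of each class have diameter at most $2\sqrt\eta$. If $n/q\ge81^\nu$, apply Lemma 2(a) to each class with $M=n/(81^\nu q)$. Proposition 3 gives
$$\mathrm{SD}(\widehat{\mathcal P})\le C_0\frac kN\,\eta\,(q/n)^{2/\nu}.$$
If $n/q<81^\nu$, then $(q/n)^{2/\nu}>81^{-2}$. Under either hypothesis of part 2, the same bound then follows from the estimate $8\eta k/N$. With part 1, this proves part 2.

The hypotheses of part 2 were used only in this last case. There, any $n$-block refinement of $\mathcal P_0$ gives $\mathrm{OPT}_n\le\eta k/N$ by (6). Hence $\mathrm{OPT}_n\le C_0\Phi$ without those hypotheses. Proposition 4 completes part 3. ∎

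In what follows, a token is a *follower* in a partition if it is not the first of its block in the order of Section 3.2. A partition with $q$ blocks has $N-q$ followers.

### B.2 Proof of Proposition 1

(a) There are at least $k$ followers, and each has a link of cost at most $\tau$. So the $k$ cheapest links cost at most $\tau$, and they lie inside blocks of $\mathcal Q$.

(b) Let $\ell$ be the selected value and $K=K_\ell$. We have $K>(k-1)(\ell+1)/\ell$. After a smallest group is discarded, at least $K\ell/(\ell+1)>k-1$ links remain. So $k$ links can be contracted.

Start at a token $i=i_0$ whose link is contracted, and follow parents to the root $i_r$ of its block. Depth falls by one at each step, and one residue modulo $\ell+1$ has no contracted link. Hence $r\le\ell$. The weights $w_{i_t}$ are nondecreasing along the path, so
$$\sqrt{w_i}\,\|z_i-z_{i_r}\|\le\sum_{t<r}\sqrt{w_{i_t}}\,\|z_{i_t}-z_{i_{t+1}}\|\le\ell\sqrt{s_{(K)}} .$$
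There are $k$ such tokens. Taking each root as the point $y$ in (4) gives $\mathrm{SD}(\mathcal P_2)\le k\ell^2s_{(K_\ell)}$.

By the choice of $\ell$, the bound holds for every admissible value up to $k$. Larger values have $K_\ell=k$ and give weaker bounds. ∎

### B.3 Proof of Proposition 2

Suppose $F$ links of the weighted tree have total cost at most $T$, and $K_\ell\le F$. At least $F-K_\ell+1$ of them cost $s_{(K_\ell)}$ or more. Proposition 1(b) therefore gives
$$\mathrm{SD}(\widehat{\mathcal P})\le\frac{k\ell^2\,T}{F-K_\ell+1}.\tag{7}$$

Let $\delta_i$ be the distance from $z_i$ to the weighted centroid of its class. Let $i$ be a follower and $j$ its immediate predecessor in that class. Since $w_i\le w_j$,
$$s_i\le w_i\|z_i-z_j\|^2\le2w_i\delta_i^2+2w_j\delta_j^2 .$$
Each token occurs in at most two such pairs. By (4), the $F=N-q=k+g-1$ follower links have total cost at most $4\,\mathrm{SD}(\mathcal P_0)$.

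For $\ell=\lceil2k/g\rceil$ we have $K_\ell-k<g/2$, so the integer $F-K_\ell+1$ exceeds $g/2$. Now (7) gives (5).

Under (A2), Proposition 1(a) with $\tau=1-m$ shows that $\mathcal P_1$ refines $\mathcal P_0$. Then (6) gives the bound $\eta k/N$.

If $n-q\ge k/2$, there are at least $3k/2\ge K_2$ followers. Each has $s_i\le2\varepsilon/d_{\min}\le2\eta/N$. Proposition 1(b) with $\ell=2$ gives $8\eta k/N$.

For the last claim, if $k>N/2$ then $\mathrm{SD}\le1<2k/N$. If $k\le N/2$, then $K_2<3N/4$. The one-class partition gives $F=N-1$ and $T=4$, and (7) with $\ell=2$ yields $64k/N$. ∎

### B.4 Proof of Proposition 3

**Case $k\le N/2$.** The parts have $F\ge80N/81$ followers. Each has $s_i\le w_i\Delta^2$, so we may take $T=\Delta^2$. Since $K_2<3N/4$, we have $F-K_2+1\ge N/5$. Inequality (7) with $\ell=2$ gives the claim.

**Case $k>N/2$.** Choose a power of two $\sigma$ with $\Delta\le\sigma\sqrt h<2\Delta$. After the shift by $\mathbf 1$, the dyadic cubes of side $\sigma$ that meet one part lie in a ball of radius $2\sigma\sqrt h$. The unit ball has volume at most $(2\pi e/h)^{h/2}$. So the number of these cubes is at most
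$$\big(2\sqrt{2\pi e}\big)^h\le9^h\le81^\nu .$$
Hence at most $n$ cubes of side $\sigma$ are occupied. By Proposition 1(a), each block of $\mathcal P_3$ lies in one of them, and so has diameter less than $2\Delta$. By (4), $\mathrm{SD}(\mathcal P_3)\le4\Delta^2\le8\Delta^2k/N$. ∎

### B.5 Proof of Proposition 4

Distances in this proof are geodesic. At distance $\rho$, the weight $1-\cos\rho$ lies between $2\rho^2/\pi^2$ and $\rho^2/2$. Put
$$\theta=\min\{1,\eta q^{2/\nu}\},\qquad b=\tfrac1{13}\sqrt\theta\,q^{-1/\nu},\qquad M=\lceil4n/q\rceil\le5n/q .$$
Then $\Phi=\frac kN\theta n^{-2/\nu}$.

**Construction.** By Lemma 2(b), choose $q$ centres at mutual distance at least $q^{-1/\nu}/\pi$, which exceeds $4b$. Take the odd-numbered centres within $1/2$ of the north pole and the even-numbered ones within $1/2$ of the south pole. In the cap of radius $b$ around each centre, choose $M$ sites at mutual distance at least
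$$\rho=\frac2\pi bM^{-1/\nu}\ge\frac{2}{65\pi}\sqrt\theta\,n^{-1/\nu}.$$
List the $qM$ sites so that consecutive sites cycle through the $q$ caps. Place the $N$ tokens cyclically on this list. The caps define $q$ nonempty classes.

**Margin and spread.** Within-class distances are at most $2b$, and between-class distances exceed $2b$. So (A2) holds.

Each full cycle of $q$ tokens puts at least $q/3$ near each pole, and full cycles contain at least half the tokens. Tokens near opposite poles are at distance at least $\pi-1-2b>\pi/2$, so their weight is at least $1$. Therefore $d_{\min}\ge N/6$. Since $\varepsilon\le2b^2$, the spread is at most $12b^2\le\eta$.

**Lower bound.** Distinct sites have weight at least $2\rho^2/\pi^2$, and each site holds at most $\mu=\lceil N/(4n)\rceil$ tokens. Every block $B$ therefore has
$$W(B,B)\ge|B|(|B|-\mu)\,\frac{2\rho^2}{\pi^2},\qquad \operatorname{vol}(B)\le2N|B| .$$
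Summing in (4) gives $\mathrm{OPT}_n\ge(N-n\mu)\rho^2/(\pi^2N)$.

If $N\le4n$, then $N-n\mu=k$. Otherwise $\mu\le N/(2n)$, and $N-n\mu\ge N/2\ge k/2$. In both cases,
$$\mathrm{OPT}_n\ge\frac{2}{65^2\pi^4}\,\Phi\ge4\cdot10^{-6}\,\Phi .\qquad∎$$

### B.6 Proofs of Technical Results

**Proof of Lemma 1.** Let $D=\operatorname{diag}(d_i)$, $A=D^{-1/2}WD^{-1/2}$ and $u=(\sqrt{w_i})_i$. Then $\|u\|=1$ and $Au=u$. By (3), the matrix $H=uu^\top-A$ has entries $\sqrt{w_iw_j}\langle z_i,z_j\rangle$. Thus
$$H\succeq0,\qquad Hu=0,\qquad \operatorname{tr}H=1 .$$

Let $Q$ and $R$ have the orthonormal columns $D^{1/2}\mathbf 1_B/\sqrt{\operatorname{vol}(B)}$ and $\mathbf 1_B/\sqrt{|B|}$ respectively, for $B\in\mathcal P$. The matrix $\hat A=Q^\top AQ$ has entries $W(B,B')/\sqrt{\operatorname{vol}(B)\operatorname{vol}(B')}$. A vertex of $B$ has lifted degree $\operatorname{vol}(B)/|B|$, so the lifted normalized adjacency matrix is $R\hat AR^\top$.

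The projection $P=QQ^\top$ fixes $u$. Hence $R\hat AR^\top$ has the same spectrum as
$$Q\hat AQ^\top=PAP=uu^\top-PHP .$$

Let $\sigma_1\ge\dots\ge\sigma_N=0$ and $\sigma'_1\ge\dots\ge\sigma'_N=0$ be the eigenvalues of $H$ and $PHP$. Both matrices annihilate $u$. The original Laplacian therefore has eigenvalues $0$ and $1+\sigma_i$ for $i<N$. The lifted Laplacian has eigenvalues $0$ and $1+\sigma_i'$ for $i<N$.

The matrix $PHP$ has the same spectrum as $H^{1/2}PH^{1/2}\preceq H$, so $\sigma_i'\le\sigma_i$ for every $i$. Consequently
$$\mathrm{SD}(\mathcal P)=\operatorname{tr}H-\operatorname{tr}(PHP)=\operatorname{tr}\hat A ,$$
which is the first equality in (4). The second follows from (3) and the variance identity
$$\min_y\sum_{i\in B}w_i\|z_i-y\|^2=\frac{\sum_{i,j\in B}w_iw_j\|z_i-z_j\|^2}{2\sum_{i\in B}w_i}=\frac{W(B,B)}{\operatorname{vol}(B)} .\qquad∎$$

**Proof of Lemma 2.** The measure $v(r)$ of a cap of radius $r$ is proportional to $\int_0^{\min(r,\pi)}\sin^{\nu-1}t\,dt$. Let $\lambda\ge1$. We have $\sin\lambda t\le\lambda\sin t$ when $0\le\lambda t\le\pi$, and $\sin\lambda t\ge\frac2\pi\lambda\sin t$ when $0\le\lambda t\le\pi/2$. A change of variables gives
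$$v(\lambda a)\le\lambda^\nu v(a),\qquad\text{and}\qquad v(\lambda a)\ge(2\lambda/\pi)^\nu v(a)\quad\text{if }\lambda a\le\pi/2 .$$

(a) We may assume $0<\Delta\le2$. If $M^{1/\nu}\le8$, one part suffices. Otherwise, the set lies in a cap of radius $r=\pi\Delta/2$. Put $a=r/(M^{1/\nu}-1)$ and take a maximal subset with mutual geodesic distances at least $2a$. The open caps of radius $a$ around its points are disjoint, so it has at most $v(r+a)/v(a)\le M$ points. Assigning each point to the nearest of them gives parts of diameter at most $4a\le\frac{16\pi}{7}\Delta M^{-1/\nu}\le8\Delta M^{-1/\nu}$.

(b) Put $a=\frac2\pi bM^{-1/\nu}$. The caps of radius $a$ around a maximal $a$-separated subset cover the given cap. That subset therefore has at least $v(b)/v(a)\ge M$ points. ∎

## Appendix C. Proof of Theorem 2

**Part 1.** Let $\mathcal P$ refine $\mathcal P_0$ and have $s>q$ blocks. Write $w_B$ for the total weight of a block and $y_B$ for the weighted centroid of its centred tokens. By (4), merging $B$ and $B'$ increases SD by
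$$\Gamma_{BB'}=\frac{w_Bw_{B'}}{w_B+w_{B'}}\|y_B-y_{B'}\|^2 .$$
Decomposing the variance within each class gives
$$\mathrm{SD}(\mathcal P_0)-\mathrm{SD}(\mathcal P)=\sum_{V\in\mathcal P_0}\ \sum_{\{B,B'\}}\frac{w_B+w_{B'}}{w_V}\,\Gamma_{BB'},$$
where the inner sum is over unordered pairs of distinct blocks inside $V$. The coefficients are nonnegative and sum to $s-q$. So some merge within a class uses at most a fraction $1/(s-q)$ of this gap.

Start from singletons and make such a merge $k$ times. The final gap is at least
$$\mathrm{SD}(\mathcal P_0)\prod_{s=n+1}^N\frac{s-1-q}{s-q}=\frac{n-q}{N-q}\,\mathrm{SD}(\mathcal P_0),$$
which proves the inequality.

For equality, take $q$ classes of equal size and $0<\varepsilon<1$. Give token $i$ of class $a$ the vector $\sqrt{1-\varepsilon}\,e_a+\sqrt\varepsilon\,e_{q+i}$. Distinct tokens have weight $\varepsilon$ within classes and $1$ between classes, and all degrees equal some $d$. By (4), every $n$-block partition has $\mathrm{SD}\ge k\varepsilon/d$, with equality for refinements of $\mathcal P_0$. Finally, $\mathrm{SD}(\mathcal P_0)=(N-q)\varepsilon/d$ and $\eta=N\varepsilon/d$.

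**Part 2.** Rotate an optimal set $y_1,\dots,y_n$ by a uniformly random orthogonal matrix $O$. The $z_i$ are unit vectors and the $w_i$ sum to $1$, so
$$\mathbb E\sum_iw_i\min_a\|z_i-Oy_a\|^2=V_{n,h}.$$
For some $O$, the nearest-point partition thus has $\mathrm{SD}\le V_{n,h}$ by (4). Refining it to exactly $n$ blocks does not increase SD.

Conversely, take token sets whose empirical measures converge weakly to the uniform measure. Then $\bar x\to0$, and hence $d_{\max}/N\to1$. Let $\bar x_B$ be the mean of a block. Since $W(B,B)=|B|\sum_{i\in B}\|x_i-\bar x_B\|^2$, formula (4) gives
$$\mathrm{OPT}_n\ge\frac{N}{d_{\max}}\ \min_{\|y_1\|,\dots,\|y_n\|\le1}\ \frac1N\sum_i\min_a\|x_i-y_a\|^2 .$$
The functions $x\mapsto\min_a\|x-y_a\|^2$ are uniformly bounded and uniformly Lipschitz on the sphere. Their empirical means therefore converge uniformly in $y_1,\dots,y_n$, and $\liminf\mathrm{OPT}_n\ge V_{n,h}$. ∎
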